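# How Many Standard Gambles Buy the Value of Perfect Information?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adviser with a prior over a user's utility function can ask standard gamble questions, each comparing the utility of one outcome with a split point. We ask how many such questions, answered without error, are needed on average to collect a $1-\epsilon$ fraction of the value of perfect information in the hardest decision problem on $m$ outcomes. Our bounds match up to a factor $1-O(\epsilon)$ and an additive $O(m)$. For every prior with independent log-concave utilities, the number is $\frac m4\log_2 m+\frac m2\log_2\frac1\epsilon$. For independent utilities with arbitrary atomless distributions on $[0,1]$, it is at most twice as large, and the factor of two is attained. For a nonsingular, untruncated Gaussian prior with precision matrix $\Lambda$, correlation adds $\frac14\log_2[\operatorname{per}(\Lambda\circ\Lambda)/(\det\Lambda)^2]$, a term that disappears if arbitrary yes/no questions are allowed. In each case the upper bound is achieved by an interview that never looks at the decision problem and meets the guarantee for all decision problems at once.

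## Introduction

Advice tailored to a person's preferences is worth more than advice designed for the average person, but learning those preferences takes an interview. Chajewska, Koller, and Parr (2000) made this trade-off precise. They treat the utilities as random variables, ask questions of the form "is $U_i>s$?", and stop once the expected loss of the current recommendation is small. Before any question is asked, this loss equals the value of perfect information about the user. It is the most that an interview can gain.

How long must an interview be to collect nearly all of that gain? Measuring every utility to a fixed accuracy does not settle the matter. The gain may be tiny, and it may come entirely from a few unusual users. A guarantee in proportion to the gain must hold at whatever scale the decision problem presents. It is therefore not obvious that the number of questions can be bounded without knowing the problem.

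We bound it, and determine its leading terms, for independent utilities and for correlated Gaussian utilities. For small $\epsilon$, no constant number of questions per outcome is enough. Independent log-concave priors, which include the truncated Gaussians with diagonal covariance, need about $\frac14\log_2m$ questions per outcome. The worst independent priors need about $\frac12\log_2m$. Correlation in a Gaussian prior can only add to this cost, by an amount given by a permanent. To the precision of our bounds, an interviewer who knows the hardest decision problem does no better than one who knows nothing about it.

The upper bounds rest on one idea. We do not try to make the posterior mean close to the true utility function at the scale of the decision problem. We make its *distribution* nearly as spread out as the prior, and we keep questioning those users whose answers are atypical.

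## Decision models

There are $m$ outcomes with uncertain utilities $U=(U_1,\dots,U_m)$, drawn from a known prior $p$, and two anchors $o_\top,o_\bot$ with utilities 1 and 0. A decision problem has finitely many strategies, each inducing a lottery over these outcomes. Its value function
$$f(u)=\max_\pi \mathrm{EU}_\pi(u)$$
is *polyhedral*, that is, a maximum of finitely many affine functions. Conversely, every polyhedral function is a value function, up to a positive factor and an added affine function. To see this, perturb the uniform lottery by small multiples of the coefficients of each affine piece.

An *interview* adaptively asks questions "is $U_i>s$?" and stops with probability one. It may use a random seed independent of $U$. Answers are correct, and any real split point $s$ is allowed. The *transcript* $T$ consists of the seed and the answers. The best recommendation is the strategy that is optimal for $Y=E[U\mid T]$. Its expected loss given $T$, and the value of perfect information, are
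$$L_f=E[f(U)\mid T]-f(Y),\qquad V_f=Ef(U)-f(EU).$$
We use the same definitions for any convex $f$. An interview is *$\epsilon$-sufficient* for $f$ if $EL_f\le\epsilon V_f$.

Adding an affine function to $f$ changes neither quantity. Subtracting the affine piece that is optimal at $EU$ makes $f\ge0$ and $V_f=Ef(U)$. Moreover, $V_f\le Ef(U)$ for every $f\ge0$. Hence an interview is $\epsilon$-sufficient for all decision problems exactly when
$$EL_f\le\epsilon\,Ef(U)\quad\text{for all nonnegative polyhedral }f.\tag{1}$$

Throughout, $0<\epsilon<1$ and $\log$ has base 2. The constants $c,C>0$, and those in $O(\cdot)$, are absolute. We use two standard facts about a log-concave random variable with standard deviation $\sigma$: its density is at most $1/\sigma$, and its fourth central moment is at most $C\sigma^4$ (Lovász & Vempala 2007).

## The cost of an interview

The *length* of an interview is its expected number of questions. For each decision problem, take the infimum of the lengths of $\epsilon$-sufficient interviews, and let $Q(p,\epsilon)$ be the supremum of this over all problems. Let $Q^*(p,\epsilon)$ be the infimum of the lengths of interviews satisfying (1). We say that $p$ *has cost* $X$ if
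$$(1-C\epsilon)X-Cm\ \le\ Q(p,\epsilon)\ \le\ Q^*(p,\epsilon)\ \le\ X+Cm .$$
Our results are expressed in terms of
$$\Phi=\frac m2\log\frac{\sqrt m}{\epsilon}=\frac m4\log m+\frac m2\log\frac1\epsilon .$$

**Theorem 1:** *Every prior under which the utilities are independent, with log-concave densities, has cost $\Phi$.*

**Theorem 2:** *If the utilities are independent, with atomless distributions on $[0,1]$, then $Q^*(p,\epsilon)\le2\Phi+Cm$. For every $m$ and $\epsilon$, some such prior has cost $2\Phi$.*

**Theorem 3:** *A Gaussian prior on $\mathbb R^m$ with nonsingular covariance $\Sigma=\Lambda^{-1}$ has cost $\Phi+\Gamma$, where*
$$\Gamma=\frac14\log\frac{\operatorname{per}(\Lambda\circ\Lambda)}{(\det\Lambda)^2}$$
*and $\Lambda\circ\Lambda$ is the matrix with entries $\Lambda_{ij}^2$.*

The lower bounds in Theorems 1 and 2 hold even for arbitrary yes/no questions about $U$. With such questions we can apply Theorem 1 to $\Lambda^{1/2}U$, so every nonsingular Gaussian has cost $\Phi$. Thus $\Gamma$ is the price of asking about one outcome at a time.

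A factor like $1-C\epsilon$ is unavoidable in the lower bounds. We can always skip a random $\epsilon/2$ fraction of the users and give the rest an $\epsilon/2$-sufficient interview.

## The algorithm

All our interviews have the same outline.

- In round 0, locate each utility in a suitably small interval.
- If the transcript passes a test, stop and recommend the best strategy.
- Otherwise, ask one more question about each outcome, and test again.

### Stopping criterion

The test uses a weight that is small only for atypical transcripts. Call a transcript *$\tau$-accurate* if it determines a weight $g>0$, not depending on $f$, such that
$$E[1/g]\le3,\qquad E[gL_f]\le2\tau\,Ef(U)\quad\text{for all nonnegative polyhedral }f.$$
Put $\tau_j=\epsilon2^{-j}/8$.

**Proposition 1:** *Suppose that the transcript after round $j$ is $\tau_j$-accurate for every $j\ge0$. Then there is a stopping rule that satisfies (1) and uses at most 12 rounds after round 0 in expectation.*

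**Proof:** Let $g_j$ and $L_{f,j}$ be the weight and the loss after round $j$. Stop at the first $j$ with
$$g_j\ge\theta_j:=2\tau_j(j+1)(j+2)/\epsilon .$$
Losses are nonnegative, so
$$EL_f\le\sum_j\frac{E[g_jL_{f,j}]}{\theta_j}\le\sum_j\frac{\epsilon\,Ef(U)}{(j+1)(j+2)}=\epsilon\,Ef(U).$$
By Markov's inequality, $P(g_j<\theta_j)\le3\theta_j$. Finally, $\sum_j\theta_j=4$. ∎

If the decision problem is known, we may instead stop as soon as $L_{f,j}\le\epsilon V_f$. This is the criterion of Chajewska, Koller, and Parr with threshold $\epsilon V_f$. Normalize $f$ so that $f\ge0$ and $Ef(U)=V_f$. Failure at round $j$ implies $g_j<\theta_j$ or $g_jL_{f,j}>\theta_j\epsilon V_f$, so its probability is at most $3\theta_j+1/((j+1)(j+2))$. This rule uses at most 13 further rounds in expectation. Our upper bounds on length therefore hold for it as well.

## Choosing the questions

### Independent outcomes

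Consider a single utility $X$ with distribution $\mu$. A *ladder* is a deterministic sequence of questions about $X$, divided into levels. Level 0 takes at most $C$ questions in expectation, and each later level takes one more. Let $Y_k$ be the posterior mean after level $k$.

The ladder has *order* $\omega$ if there is a function $h$, with $|h|\le1$ and with $h(X)$ determined by the answers at level 0, such that
$$E\varphi(X)-E\varphi(Y_k)\le C\,2^{-\omega k}\,E[h(X)\varphi(X)]\tag{2}$$
for all $k\ge 0$ and all Lipschitz convex $\varphi$. Taking $\varphi=\pm1$ shows that $Eh(X)=0$.

Condition (2) says that a slight reweighting of the prior loses at least as much spread as stopping at level $k$ does. Reweightings with mean zero largely cancel across independent outcomes. This is why an accuracy of $1/\sqrt m$ per outcome will suffice, rather than $1/m$.

**Proposition 2:** *If the utilities are independent and each has a ladder of order $\omega\in\{1,2\}$, then $Q^*(p,\epsilon)\le\frac m\omega\log\frac{\sqrt m}\epsilon+O(m)$.*

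**Proof:** Fix $\tau\le1/8$, and take every ladder to a level $k$ with $\delta:=C2^{-\omega k}\le\tau/(8\sqrt m)$. We show that the transcript is $\tau$-accurate. Write $\lambda=\delta/\tau$ and $h_i=h_i(U_i)$.

Choose $y_i\in[-\frac12,\frac12]$, as a function of $h_i$, to solve
$$e^{(1-\tau)y_i}-e^{y_i}=2\delta h_i .$$
The left side equals $-\tau y_ie^{\xi}$ for some $|\xi|\le|y_i|$. At the two endpoints it has opposite signs and magnitude greater than $\tau/4\ge2\delta$, so a solution exists. From $y_ie^\xi=-2\lambda h_i$ we get
$$|y_i|\le4\lambda,\qquad |y_i+2\lambda h_i|\le2y_i^2\le32\lambda^2 .$$

Put $b_i=e^{y_i}$, $a_i=b_i^{1-\tau}$ and $g=\prod_ia_i$. Since $Eh_i=0$,
$$E[1/a_i]\le1+|Ey_i|+Ey_i^2\le1+48\lambda^2\le1+\tfrac3{4m}.$$
By independence, $E[1/g]\le e^{3/4}<3$.

The factor $a_i\le2$ is determined by the answers about $U_i$. For Lipschitz convex $\varphi$, the conditional Jensen inequality and (2) give
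$$E[a_i(\varphi(U_i)-\varphi(Y_i))]\le2\delta E[h_i\varphi(U_i)]=E[(a_i-b_i)\varphi(U_i)].$$
That is, $E[a_i\varphi(Y_i)]\ge E[b_i\varphi(U_i)]$, where $Y_i$ is the $i$th coordinate of $Y$. All the weights are positive and the coordinates are independent, so we can apply this to one coordinate of $f$ at a time. With $b=\prod_ib_i$, the result is $E[gf(Y)]\ge E[bf(U)]$. Now $g=b^{1-\tau}\le b+\tau$, so for $f\ge0$,
$$E[gL_f]\le E[(g-b)f(U)]\le\tau\,Ef(U).$$

For $\tau=\tau_0$, the required level is $\frac1\omega\log(\sqrt m/\epsilon)+O(1)$. Each further level reduces $\delta$ by a factor of at least two. Proposition 1 completes the proof. ∎

### Constructing ladders

A Lipschitz convex function is an affine function plus a nonnegative mixture of hinges $(x-s)^+$. If $h$ is orthogonal to affine functions, it is therefore enough to check (2) for hinges. Replacing $X$ by its conditional mean on a set $J$ reduces $E(X-s)^+$ by zero unless $\inf J<s<\sup J$. In that case the reduction is at most
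$$\mu(J)\min(s-\inf J,\ \sup J-s).\tag{3}$$

We build $h$ from the following device. Take sets $A_1,A_2,A_3$ of positive probability, lying in this order on the line. Let $\mu_{A_j}$ be the conditional distributions and $\alpha_j$ their means. Define
$$\theta=\frac{\alpha_3-\alpha_2}{\alpha_3-\alpha_1},\qquad \nu=\theta\mu_{A_1}+(1-\theta)\mu_{A_3}-\mu_{A_2},\qquad K(s)=\int(x-s)^+d\nu .$$
The signed measure $\nu$ annihilates affine functions. Hence
$$K(s)=\begin{cases}\theta\,E[(s-X)^+\mid A_1]&\text{if }s\le\inf A_2,\\ (1-\theta)\,E[(X-s)^+\mid A_3]&\text{if }s\ge\sup A_2.\end{cases}\tag{4}$$
In between, $K(s)=\theta(s-\alpha_1)-E[(s-X)^+\mid A_2]$ is concave. In particular, $K\ge0$ everywhere.

**Proposition 3:** *Every log-concave density has a ladder of order 2.*

**Proof:** Cut the line at the quantiles $2^t/(1+2^t)$, $t\in\mathbb Z$. Call the resulting blocks $I_t$, with probabilities $w_t$ and lengths $\ell_t$. Adjacent probabilities differ by a factor of at most 2, and they decay geometrically in $|t|$. Level 0 finds the block by stepping outward from the median, which takes $O(1)$ questions in expectation. Each later level halves the probability of the current interval.

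Let $H(z)$ be the density at the $z$-quantile. Its derivative is the derivative of the log-density at that quantile, so $H$ is concave (Bobkov 1996). As $H$ is also positive, for $z<z'$ we have
$$\frac{1-z'}{1-z}\le\frac{H(z')}{H(z)}\le\frac{z'}z .$$
The density therefore varies by a factor of at most 2 within a block, and at most 32 within five consecutive blocks. The lengths of five consecutive blocks are then within a constant factor of one another.

By (3), the left side of (2) for a hinge at $s\in I_t$ is at most $2\cdot4^{-k}w_t\ell_t$. For a hinge outside the support it is zero. Apply the device to $I_{t-2},I_t,I_{t+2}$, obtaining $\nu_t$ and $K_t$. Both $\theta$ and $1-\theta$ are at least $c$. By (4), $K_t\ge c\ell_t$ at both ends of $I_t$, and by concavity throughout $I_t$. Set
$$h=\frac19\sum_tw_t\frac{d\nu_t}{d\mu}.$$
At any point, three terms can be nonzero, and they are bounded by 4, 1 and 4. Thus $|h|\le1$, and $h$ is constant on blocks. Finally,
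$$E[h(X)(X-s)^+]=\frac19\sum_tw_tK_t(s),$$
which proves (2). ∎

Without log-concavity, neighboring blocks can have very different lengths. We then use a long block to cover the loss in a block near it, and repeat on what remains.

**Proposition 4:** *Every atomless distribution on $[0,1]$ has a ladder of order 1.*

**Proof:** Start with $R_0=[0,1]$. At stage $t$, use seven split points to divide $R_t$ into eight consecutive blocks of equal probability $w_t$. Three questions find the block containing $X$. Among blocks $2,\dots,7$, let block $n$ have the greatest distance $\ell$ between its two split points. Assume $n\ge5$; the other case is the mirror image.

Let $I_t$ be block $n-2$. Apply the device to blocks $n-3$, $n-1$ and $n+1$, obtaining $\nu_t$ and $K_t$. Since $\alpha_3-\alpha_2\ge\ell$ and $\alpha_2-\alpha_1\le3\ell$, we have $\theta\ge1/4$. By (4),
$$K_t(s)\ge\tfrac14(s-\inf I_t)\qquad\text{for }\inf I_t\le s\le\sup I_t .$$

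If $X\notin I_t$, continue with $R_{t+1}=R_t\setminus I_t$. If $X\in I_t$, ask $t$ more questions to locate it among $2^t$ equally likely consecutive pieces of $I_t$, and end level 0. The expected number of stages is 8, so level 0 takes 31 questions in expectation. Each later level halves the probability of the current piece.

At level $k$, a hinge at $s$ causes a loss in at most one piece of each $I_t$. The answers determine the piece, and any further information can only reduce the loss. By (3), the left side of (2) is at most $\sum_t4w_t2^{-t-k}K_t(s)$. Thus (2) holds with
$$h=\frac12\sum_t2^{-t}w_t\frac{d\nu_t}{d\mu}.$$
We have $|h|\le1$ because $|w_t\,d\nu_t/d\mu|\le1$. Level 0 determines $h(X)$, since it reveals the block at every stage reached, and the terms for later stages vanish. ∎

Propositions 2–4 give the upper bounds in Theorems 1 and 2.

### Correlated outcomes

Now let $p=N(0,\Sigma)$; the mean plays no role. We must decide how precisely to measure each utility. For a positive diagonal matrix $D=\operatorname{diag}(d_i)$, define
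$$\|D\|_\Lambda=\Big(\sum_{i,j}d_i\Lambda_{ij}^2d_j\Big)^{1/2}=\|\Lambda^{1/2}D\Lambda^{1/2}\|_F .$$
Note that $\|D\|_\Lambda\le1$ implies $D\preceq\Sigma$. The permanent enters through the following optimization.

**Proposition 5:** *Let $N>0$. Every positive diagonal $D$ with $\|D\|_\Lambda\le N$ satisfies*
$$\frac12\log\frac{\det\Sigma}{\det D}\ge\frac m2\log\frac{\sqrt m}N+\Gamma ,$$
*and some such $D$ attains this bound to within $\frac m4\log e$.*

**Proof:** The matrix $B=(d_i\Lambda_{ij}^2d_j)$ has permanent $(\det D)^2\operatorname{per}(\Lambda\circ\Lambda)$. This is at most the product of its row sums, and hence at most $(N^2/m)^m$. Rearranging gives the inequality.

Next, minimize $\sum_{i,j}d_i\Lambda_{ij}^2d_j-\frac{2N^2}m\sum_i\ln d_i$. The minimum is attained because each $\Lambda_{ii}>0$. At the minimum, every row and column of $B$ sums to $N^2/m$. A doubly stochastic matrix has permanent at least $m!/m^m\ge e^{-m}$ (Egorychev 1981; Falikman 1981). Hence $\operatorname{per}B\ge(N^2/m)^me^{-m}$. ∎

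Conditioning a Gaussian on answers produces a truncated Gaussian, which is hard to work with. We will randomize the split points so that the answers determine an observation with exactly Gaussian noise. We first show that such an observation is enough.

**Proposition 6:** *Suppose that the transcript determines a vector $S$ such that $S-U\sim N(0,D)$ is independent of $U$, and that $\|D\|_\Lambda\le\tau/8$ with $\tau<1$. Then the transcript is $\tau$-accurate.*

**Proof:** Change coordinates linearly so that $U\sim N(0,I)$ and the noise has a diagonal covariance with entries $\kappa_i$. Then $\sum_i\kappa_i^2\le\tau^2/64$. Write $\gamma_v$ for the density of $N(0,\operatorname{diag}(v_i))$, and put $r_i=\kappa_i/(1+\kappa_i)$. The vector $Z=E[U\mid S]$ has density $\gamma_{1-r}$, and $U-Z$ is independent of $S$ with density $\gamma_r$.

Since $0<r_i/\tau\le1/8$, there is a $b_i\in(\frac34,1)$ with $(b_i+r_i)(1-b_i)=r_i/\tau$. Equivalently,
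$$\frac1{b_i+r_i}=\frac{1-\tau}{b_i}+\tau .\tag{5}$$
We have $1-b_i\le4r_i/(3\tau)$, so $\sum_i(1-b_i)^2\le1/36$.

Take $g=\gamma_b(Z)/\gamma_{1-r}(Z)$. A Gaussian integral gives
$$E[1/g]=\prod_i(1-x_i^2)^{-1/2},\qquad x_i=1-\frac{1-r_i}{b_i}.$$
Here $|x_i|\le16r_i/(9\tau)$, so $\sum_ix_i^2\le4/81$ and $E[1/g]<3$.

By (5), $\gamma_{b+r}=A\,\gamma_b^{1-\tau}\gamma_1^\tau$ for a constant $A$, and
$$2\ln A=\sum_i\big[\ln(1-\tau(1-b_i))-\tau\ln b_i\big]\le\tau\sum_i(b_i-1-\ln b_i)\le\tau\sum_i(1-b_i)^2 .$$
Thus $A\le2^\tau$. The weighted arithmetic–geometric mean inequality now gives $\gamma_{b+r}\le\gamma_b+2\tau\gamma_1$.

Finally, $E[Y\mid S]=Z$ and $g$ is a function of $S$. By Jensen's inequality, for convex $f\ge0$,
$$E[gL_f]\le E[gf(U)]-E[gf(Z)]=\int f\,(\gamma_{b+r}-\gamma_b)\le2\tau\,Ef(U).\qquad∎$$

To obtain $S$, we use a grid with random spacing and offset, known as a layered quantizer (Wilson 2000; Hegazy & Li 2022). Take $D$ from Proposition 5 with $N=\tau_0/8$. Independently for each $i$, let $\chi_i$ be the length of a standard Gaussian vector in $\mathbb R^3$, put $W_i=2\sqrt{d_i}\,\chi_i$, and draw an offset $O_i$ uniformly from $[0,W_i)$. Round $j$ locates $U_i$ in the grid $O_i+2^{-j}W_i\mathbb Z$. After round 0, this takes one question per outcome.

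Let $S_i$ be the midpoint of the cell found in round $j$. Given $U$ and the $\chi_i$, the errors $S_i-U_i$ are independent and uniform between $\pm2^{-j}\sqrt{d_i}\,\chi_i$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $S-U\sim N(0,4^{-j}D)$, independently of $U$. By Proposition 6, the transcript after round $j$ is $\tau_j$-accurate.

It remains to count the questions in round 0. Treat the outcomes in order, and let $c_i$ and $s_i^2$ be the mean and variance of $U_i$ given $S_1,\dots,S_{i-1}$. Step outward from $c_i$ in steps of $s_i$ until $U_i$ is enclosed. This takes $O(1)$ questions in expectation, because $(U_i-c_i)/s_i$ is standard normal. Then use binary search on the enclosed grid points, at an expected cost of at most
$$1+E\log(2+s_i/W_i)\le\tfrac12\log(1+s_i^2/d_i)+O(1).$$
We have $\prod_i(s_i^2+d_i)=\det(\Sigma+D)\le2^m\det\Sigma$. Round 0 therefore has length at most
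$$\tfrac12\log(\det\Sigma/\det D)+O(m)=\Phi+\Gamma+O(m).$$
With Proposition 1, this proves the upper bound in Theorem 3.

## The number of questions needed

Let $p_T$ be the posterior. For a fixed seed, the answer sequences form a prefix code, and $p_T$ is $p$ conditioned on one such sequence. By the source coding inequality,
$$\text{length}\ \ge\ E\,\mathrm{KL}(p_T\|p),\tag{6}$$
with divergences measured in bits. This holds for arbitrary yes/no questions.

### Testing an interview on many problems

The interviews counted by $Q$ may depend on the decision problem. A minimax argument lets us test a single interview on a whole family of problems.

**Proposition 7:** *Suppose $E|U|^2<\infty$. Let $\mathcal F$ be a family of nonnegative convex functions with $1\le Ef(U)<\infty$, totally bounded in the distance $\sup_u|f(u)-f'(u)|/(1+|u|^2)$. If $n>Q(p,\epsilon)$, then some interview of length less than $n$ satisfies $EL_f\le2\epsilon\,Ef(U)$ for all $f\in\mathcal F$. The same holds when arbitrary yes/no questions are allowed.*

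**Proof:** Put $\beta=\epsilon/4$. Since $E|Y|^2\le E|U|^2$, both $EL_f$ and $Ef(U)$ are Lipschitz in $f$, uniformly over interviews. Choose a finite subset of $\mathcal F$ that approximates both quantities to within $\beta$.

Replace each member $f$ of this subset by the maximum $f'$ of zero and finitely many supporting affine functions, with $E(f-f')(U)\le\beta$. As $f'\le f$, we have $EL_f\le EL_{f'}+\beta$. Call the resulting functions $f_1,\dots,f_l$.

Consider the vectors $(EL_{f_a}-\epsilon Ef_a(U))_{a\le l}$ achieved by interviews of length less than $n$. They form a convex set, because the seed can choose between interviews. Every convex combination of the $f_a$ is nonnegative and polyhedral. So, by the definition of $Q$, each convex combination of the coordinates is at most zero somewhere on this set. By the separating hyperplane theorem, some vector in the set has all coordinates at most $\beta$. Its interview satisfies $EL_f\le\epsilon Ef(U)+4\beta\le2\epsilon Ef(U)$ on all of $\mathcal F$. ∎

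Our main tests are built from a convex $\psi$ with $E\psi(U)=0$ and $\operatorname{Var}\psi(U)\le2$. For $\epsilon\le\eta\le1$, set
$$s=2/\sqrt\eta,\qquad f=(\psi+2s)^+,\qquad \Delta=E[\psi(U)\mid T]-\psi(Y).$$
Then $1\le Ef(U)\le3s$. By Chebyshev's inequality, the event $G=\{E[\psi(U)\mid T]\ge-s\}$ fails with probability at most $\eta/2$. On $G$ we have $L_f\ge\min(\Delta,s)$. Thus $EL_f\le2\epsilon Ef(U)$ implies
$$E[\mathbf 1_G\min(\Delta,s)]\le6\epsilon s,\qquad P(G^c)\le\eta/2.\tag{7}$$

### Independent outcomes

We take $\psi$ to be a sum of $m$ convex functions, one for each utility. The errors made on different outcomes then add up, while the prior spread of the sum grows only as $\sqrt m$. The corresponding decision problem is a familiar one: accept a sure thing, or else observe which outcome is at stake and make a second decision.

**Proposition 8:** *Let the $U_i\sim\mu_i$ be independent with finite variances, and let $\omega\in\{1,2\}$. Suppose there are convex functions $\varphi_i$ with $\operatorname{Var}\varphi_i(U_i)\le2$ such that every distribution $\nu$ with bounded density relative to $\mu_i$ satisfies*
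$$\mathrm{KL}(\nu\|\mu_i)\ge-\frac1\omega\log\Big(E_\nu\varphi_i(U_i)-\varphi_i(E_\nu U_i)+\frac\epsilon{\sqrt m}\Big)-C.\tag{8}$$
*Then $Q(p,\epsilon)\ge(1-C\epsilon)\frac m\omega\log\frac{\sqrt m}\epsilon-O(m)$, even for arbitrary yes/no questions.*

**Proof:** We may assume $12\epsilon<1$. Let $\psi(u)=m^{-1/2}\sum_i(\varphi_i(u_i)-E\varphi_i(U_i))$. Take an interview given by Proposition 7 for the tests $(\psi+2s)^+$ with $2\le s\le2/\sqrt\epsilon$.

Divergence from a product distribution is at least the sum of the marginal divergences. By (8) and the concavity of the logarithm,
$$\mathrm{KL}(p_T\|p)\ge\frac m\omega\log\frac{\sqrt m}{\Delta+\epsilon}-Cm .$$
For $\eta\ge12\epsilon$, the number $x=12\epsilon s/\eta=24\epsilon\eta^{-3/2}$ is at most $s$. So (7) gives $P(\Delta>x)\le\eta/2+6\epsilon s/x=\eta$. With probability at least $1-\eta$, therefore,
$$\mathrm{KL}(p_T\|p)\ge\frac m\omega\log\frac{\sqrt m}\epsilon-\frac m\omega\log(25\eta^{-3/2})-Cm .$$
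The divergence is nonnegative, and its expectation is the integral of its quantiles. Integrate over $12\epsilon\le\eta\le1$ and apply (6). ∎

For Theorem 1, rescale each utility to mean 0 and variance 1. Take $\varphi_i(x)=cx^2$, with $c$ small enough that the variance condition holds. The prior density is at most 1, and Gaussians maximize entropy for a given variance. Hence $\mathrm{KL}(\nu\|\mu_i)\ge-\frac12\log(2\pi e\operatorname{Var}_\nu U_i)$, which gives (8) with $\omega=2$.

For Theorem 2, let $U_i=e^{-\kappa X_i}$, where $X_i$ is uniform on $[0,1]$ and $\kappa=2\sqrt m/\epsilon$. Take $\varphi_i(u)=-(\ln u)/\kappa$ on the support, extended by its tangents, so that $\varphi_i(U_i)=X_i$. Given $\nu$, put $x_0=\varphi_i(E_\nu U_i)$. Then $E_\nu e^{\kappa(x_0-X_i)}=1$, which implies $E_\nu(x_0-X_i)^+\le1/\kappa$. Hence
$$E_\nu|X_i-x_0|\le E_\nu X_i-x_0+\epsilon/\sqrt m .$$
The divergence $\mathrm{KL}(\nu\|\mu_i)$ is minus the differential entropy of $X_i$ under $\nu$. That entropy is at most $\log(2eE_\nu|X_i-x_0|)$, which gives (8) with $\omega=1$. This completes the proofs of Theorems 1 and 2.

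### Correlated outcomes

The term $\Gamma$ depends on the form of the questions. After any number of standard gambles, the posterior is the prior conditioned on a box. We show that such a posterior cannot learn a combination of utilities precisely while leaving the individual utilities uncertain.

**Proposition 9:** *Condition $N(0,\Sigma)$ on a product of intervals of positive length, and let $\sigma_i^2$ be the resulting marginal variances. If $D$ is positive diagonal and $D\preceq\Sigma$, then the resulting covariance satisfies*
$$\operatorname{Cov}(U)\succeq\tfrac1{260}\operatorname{diag}\big(\min(\sigma_i^2,d_i)\big).$$

**Proof:** All expectations in this proof refer to the conditioned distribution. Put $e_i=\min(\sigma_i^2,d_i)$ and $w_i=\sqrt{e_i}/4$. Choose smooth functions $\phi_i$ with values in $[0,1]$ and $|\phi_i'|\le2/w_i$. Let $\phi_i$ vanish at the finite endpoints of the $i$th interval, and equal 1 at distance at least $w_i$ from them. Each marginal is log-concave, so $E\phi_i(U_i)\ge1-2w_i/\sigma_i\ge\frac12$.

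Write $\phi_i$ for $\phi_i(U_i)$, and let $\xi_i=\phi_i\,(\Lambda U)_i-\phi_i'$. Integration by parts has no boundary terms, and gives $E[\xi_iF]=E[\phi_i\,\partial_iF]$ for the smooth functions $F$ used below. Taking $F=1$, $F=U_j$ and $F=\xi_j$ yields
$$E\xi_i=0,\qquad E[\xi_iU_j]=\delta_{ij}E\phi_i,\qquad E[\xi_i\xi_j]=\Lambda_{ij}E[\phi_i\phi_j]+\delta_{ij}E[\phi_i'^2].$$
For $i=j$, the last identity also uses $F=\phi_i'$, which gives $E[\phi_i\phi_i'(\Lambda U)_i-\phi_i\phi_i'']=E[\phi_i'^2]$.

Fix a vector $a$, and let $\xi=\sum_ia_ie_i\xi_i$ and $A=\sum_ia_i^2e_i$. Then $\operatorname{Cov}(a\cdot U,\xi)\ge A/2$. Since $\Lambda\preceq D^{-1}$,
$$E\xi^2\le\sum_ia_i^2e_i^2\Big(\frac1{d_i}+\frac{64}{e_i}\Big)\le65A .$$
The Cauchy–Schwarz inequality gives $\operatorname{Var}(a\cdot U)\ge A/260$. ∎

An interview may measure different users with different precision. We handle this by considering each quantile of the posterior variances separately.

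**Proposition 10:** *For $p=N(0,\Sigma)$, we have $Q(p,\epsilon)\ge(1-C\epsilon)(\Phi+\Gamma)-O(m)$.*

**Proof:** We may assume $3120\epsilon<1$. Take an interview given by Proposition 7 for the following two compact families of tests:

- $(a\cdot u)^2$, where $a^\top\Sigma a=1$;
- $(u^\top Mu-\operatorname{tr}(M\Sigma)+2s)^+$, where $M\succeq0$, $\operatorname{tr}(M\Sigma M\Sigma)=1$ and $2\le s\le2/\sqrt\epsilon$.

Let $\sigma_i^2=\operatorname{Var}(U_i\mid T)$. For $0<\eta<1$, let $\rho_i(\eta)$ be the largest $\rho$ with $P(\sigma_i^2\ge\rho)\ge\eta$, and put $R(\eta)=\operatorname{diag}(\rho_i(\eta))$. Fix $\eta>3120\epsilon$ and write $R=R(\eta)$.

We first show that $R\preceq\Sigma$. Otherwise, for some $t<1$, the matrix $D=tR$ satisfies $D\preceq\Sigma$ and $a^\top Da=a^\top\Sigma a=1$ for some $a$. By Proposition 9, the expected loss on the test $(a\cdot u)^2$ is at least $\eta/260>2\epsilon$. This is a contradiction.

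Next let $s=2/\sqrt\eta$. Choose $D=tR$, with $t\le1$, so that $N:=\|D\|_\Lambda=\min(\|R\|_\Lambda,s)$. Put $M=\Lambda D\Lambda/N$. Then
$$\operatorname{tr}(M\Sigma M\Sigma)=1,\qquad\sum_iM_{ii}d_i=N .$$
The function $\psi(u)=u^\top Mu-\operatorname{tr}(M\Sigma)$ has mean 0 and variance 2, and its gap is $\Delta=\operatorname{tr}(M\operatorname{Cov}(U\mid T))$. By Proposition 9, and because $N\le s$,
$$\min(\Delta,s)\ge\frac1{260}\sum_iM_{ii}d_i\,\mathbf 1[\sigma_i^2\ge\rho_i(\eta)].$$
Each event in this sum meets $G$ in probability at least $\eta/2$. Thus (7) gives $\eta N/520\le6\epsilon s$. In particular $N<s$, and so
$$\|R(\eta)\|_\Lambda=N\le6240\,\epsilon\,\eta^{-3/2}.\tag{9}$$

It remains to convert variances into questions. Let $v_i$ be the prior variance of $U_i$ given $U_1,\dots,U_{i-1}$, so that $\prod_iv_i=\det\Sigma$. Expand $\mathrm{KL}(p_T\|p)$ by the chain rule. The $i$th term is nonnegative. It is also at least $\frac12\log(v_i/\sigma_i^2)-1$, because the prior conditional density is at most $(2\pi v_i)^{-1/2}$ and the posterior conditional entropy is at most $\frac12\log(2\pi e\sigma_i^2)$.

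When $\eta$ is uniform on $(0,1)$, $\rho_i(\eta)$ has the distribution of $\sigma_i^2$. By (6),
$$\text{length}\ \ge\ \sum_i\int_0^1\Big(\frac12\log\frac{v_i}{\rho_i(\eta)}\Big)^+d\eta-m\ \ge\ \int_{3120\epsilon}^1\frac12\log\frac{\det\Sigma}{\det R(\eta)}\,d\eta-m .$$
By (9) and Proposition 5, the last integrand is at least $\Phi+\Gamma-\frac m2\log(6240\eta^{-3/2})$. Integrating gives the result. ∎

This completes the proof of Theorem 3.

## Examples

Hadamard's inequality gives $\operatorname{per}(\Lambda\circ\Lambda)\ge\prod_i\Lambda_{ii}^2\ge(\det\Lambda)^2$. Hence $\Gamma\ge0$, with equality exactly when the utilities are independent. Its size, however, is not governed by the size of the correlations. Let $m\ge2$.

Suppose first that all pairs have correlation $\rho\in[0,1)$. After rescaling, $\Lambda=I-x\mathbf 1\mathbf 1^\top$, where $x=\rho/(1-\rho+m\rho)<1/m$. The permanent of $\Lambda\circ\Lambda$ lies between the product of its diagonal entries and the product of its row sums, and so between $1/16$ and 1. Thus $\Gamma$ is within 1 of $\frac12\log(1+m\rho/(1-\rho))$. A strong common factor is cheap.

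Now suppose that $\Lambda=I+\mathbf 1\mathbf 1^\top$, so that all pairs have correlation $-1/m$. Then $\det\Lambda=m+1$ and $m!\le\operatorname{per}(\Lambda\circ\Lambda)\le(m+3)^m$. Thus $\Gamma=\frac m4\log m\pm O(m)$. These very weak correlations double the $m\log m$ term. The sum of the utilities has small variance, and a decision may turn on that sum, but standard gambles must measure it one term at a time.

## Related work

The model and the loss are those of Chajewska, Koller, and Parr (2000), who choose questions by myopic value of information. Boutilier (2002) formulated the non-myopic problem as a POMDP, and Braziunas and Boutilier (2005) treated structured utilities. Chen, Liu, and Xu (2026) and Wei, Liu, and Xu (2026) design questions that shrink a set of feasible utility functions. In health economics, $V_f$ is known as the expected value of individualized care (Basu & Meltzer 2007). We know of no earlier bound on the number of questions needed to collect a given fraction of it uniformly over decision problems.

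Comparing experiments over all decision problems goes back to Blackwell (1953); de Heide (2026) discusses the case of exact preservation. Losses that decay quadratically in the number of messages are known for auctions (Blumrosen, Nisan, & Segal 2007), for pricing (Bergemann, Yeh, & Zhang 2021), and for quantizing the arguments of a fixed function (Misra, Goyal, & Varshney 2011). The term $\frac m2\log\frac1\epsilon$ has the same origin. Those results concern additive losses for particular objectives.

The closest work in technique is that of Jourdain and Pagès (2020), who quantize distributions in the convex order and obtain Wasserstein error bounds. Such bounds control an additive error, whereas (1) is relative and uniform over all nonnegative polyhedral functions. Bhatt et al. (2018) study relative guarantees for a single objective, mutual information.

Several of our tools are borrowed. Layered quantizers are due to Wilson (2000) and Hegazy and Li (2022); see also Hegazy et al. (2024). Estimating a permanent by matrix scaling, as in Proposition 5, follows Linial, Samorodnitsky, and Wigderson (2000). Proposition 9 is a Cramér–Rao argument with cutoff functions.

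## Conclusion and extensions

We have found the worst-case number of standard gambles needed to collect a $1-\epsilon$ fraction of the value of perfect information, up to a factor $1-O(\epsilon)$ and an additive $O(m)$. The answer holds for every independent log-concave prior, for the worst independent atomless prior on $[0,1]^m$, and for every nonsingular Gaussian. In each case one interview serves all decision problems on the same outcomes, including problems posed after the interview is over.

Our constants are large and have not been optimized, so the results describe growth rates and do not prescribe a clinical protocol. They also concern the hardest decision problem. A particular problem may need far fewer questions, as the experiments of Chajewska, Koller, and Parr illustrate, and we have not analyzed their myopic rule.

Theorem 3 does not cover mixtures of Gaussians, correlated Gaussians truncated to the unit cube, or the singular covariances that arise from subutility functions. It would be interesting to know what replaces the permanent in those cases, and how the counts change when answers near the indifference point are unreliable.

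## References

Basu, A., and Meltzer, D. 2007. Value of information on preference heterogeneity and individualized care. *Medical Decision Making* 27(2):112–127.

Bergemann, D., Yeh, E., and Zhang, J. 2021. Nonlinear pricing with finite information. *Games and Economic Behavior* 130:62–84.

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. 2018. Information-distilling quantizers. arXiv:1812.03031.

Blackwell, D. 1953. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24:265–272.

Blumrosen, L., Nisan, N., and Segal, I. 2007. Auctions with severely bounded communication. *Journal of Artificial Intelligence Research* 28:233–266.

Bobkov, S. 1996. Extremal properties of half-spaces for log-concave distributions. *Annals of Probability* 24:35–48.

Boutilier, C. 2002. A POMDP formulation of preference elicitation problems. In *Proc. AAAI-02*.

Braziunas, D., and Boutilier, C. 2005. Local utility elicitation in GAI models. In *Proc. UAI-05*.

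Chajewska, U., Koller, D., and Parr, R. 2000. Making rational decisions using adaptive utility elicitation. In *Proc. AAAI-00*, 363–369.

Chen, B., Liu, J., and Xu, H. 2026. Maximum utility split method for utility preference elicitation. arXiv:2606.12868.

de Heide, R. 2026. Statistical reduction before the target is known: two boundary results. arXiv:2609.05286.

Egorychev, G. P. 1981. The solution of van der Waerden's problem for permanents. *Advances in Mathematics* 42:299–305.

Falikman, D. I. 1981. Proof of the van der Waerden conjecture regarding the permanent of a doubly stochastic matrix. *Mathematical Notes* 29:475–479.

Hegazy, M., and Li, C. T. 2022. Randomized quantization with exact error distribution. In *Proc. IEEE Information Theory Workshop*.

Hegazy, M., Leluc, R., Li, C. T., and Dieuleveut, A. 2024. Compression with exact error distribution for federated learning. In *Proc. AISTATS-24*.

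Jourdain, B., and Pagès, G. 2020. Quantization and martingale couplings. arXiv:2012.10370.

Linial, N., Samorodnitsky, A., and Wigderson, A. 2000. A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents. *Combinatorica* 20:545–568.

Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30:307–358.

Misra, V., Goyal, V. K., and Varshney, L. R. 2011. Distributed scalar quantization for computing: High-resolution analysis and extensions. *IEEE Transactions on Information Theory* 57(8):5298–5325.

Wei, J., Liu, J., and Xu, H. 2026. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418.

Wilson, D. B. 2000. Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In *Monte Carlo Methods*, Fields Institute Communications 26.
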